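# The Minimax Price of Estimating Source Weights in Federated Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated covariate shift adaptation combines the importance-weighted risk estimates of $K$ sources using inverse-variance weights that are themselves estimated. We determine how closely any procedure based on the same information can match the oracle weights. Suppose each source has $n$ validation points, the density ratios are at most $C$, and the target risk is bounded away from zero. Relative to the second-moment form of the oracle variance, the smallest worst-case factor lost in squared error, at constant confidence, is of order
$$\min\Big\{1+\frac{C}{\sqrt n},\ \frac{K}{\min(n,\log K)^3}\Big\}.$$
We prove the lower bound and construct two estimates that together attain it. The oracle can therefore be matched for all $K$ exactly when $n$ is at least of order $C^2$. Without a bound on the ratios, $K$ sources can be worth only $\log^3K$ sources, however large $n$ is.

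*Keywords:* Federated learning; covariate shift; importance sampling; inverse-variance weighting; minimax lower bound.

AMS Subject Classification: 62C20, 62G05

## 1. Introduction

Under covariate shift, a source with labeled data can estimate the risk of a model on an unlabeled target by multiplying each loss by a density ratio. With several sources, the variance of the combined estimate is smallest when each source is weighted by its inverse variance [2, 3]. Xu *et al.* [1] bring this rule to federated learning. Their estimate, FedDAE, adds a control variate at each source and replaces the unknown variances by sample variances. Its optimality is stated within a class of weighted averages, for fixed distributions and sample sizes tending to infinity. The under-sampled case is left for future work.

That limit hides a difficulty. Suppose a source hospital rarely admits a type of patient who is common at the target hospital. If the model makes errors on such patients, the hospital's estimate has a large variance. Yet its sample will often contain none of these errors, so it reports both a low risk and a low variance. It then looks like a hospital that deserves a large weight.

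In this paper, we determine what this difficulty costs. We allow any estimate computed from the density ratios and losses at the validation points, with no limit on communication. We find the best possible worst-case ratio to the oracle, up to absolute constants, jointly in the number of sources, the sample size and the ratio bound.

**Related Work.** The oracle weights appear in Agarwal *et al.* [3] and Nomura and Saito [2]. Kallus *et al.* [4] show that estimating them is asymptotically free for fixed distributions, and they derive the efficiency bound for pooled data; see also Huh and Seo [5]. The balance heuristic of Veach and Guibas [6] needs no variance estimates, but it evaluates every source density at every sample point. The unreliability of sample variances in importance sampling is discussed in Refs. [7] and [8]. Work on a common mean with unknown variances assumes symmetric or Gaussian noise [9, 10], and Ref. [11] studies the cost of adapting to unknown source biases. We know of no earlier finite-sample minimax result for the present problem.

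The closest work in technique is Carpentier *et al.* [12]. They estimate the smallest of $K$ Gaussian means with known common variance by inverting Chebyshev polynomial tests. They obtain the rate $\log^{-3/2}K$ when half of the means are minimal. The same logarithm occurs in the moment-matching lower bound of Blanchard *et al.* [13], which builds on Juditsky and Nemirovski [14]. We borrow both test inversion and moment matching from these papers, and unbiased estimation of polynomials from Ref. [15]. Our sources have arbitrary, unequal and possibly heavy-tailed laws, so the Gaussian tests do not apply. We replace them by a multivariate polynomial whose degree decreases along the tail. The term $C/\sqrt n$ has no counterpart in the Gaussian problem.

**Contributions.** The main results are the following.

- We prove a lower bound for every estimate based on density ratios and losses, including FedDAE.
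- We construct a one-round estimate that sends three numbers per source and loses a factor $O(1+C/\sqrt n)$.
- We construct a two-round estimate that loses a factor $O(K/\min(n,\log K)^3)$ for arbitrary nonnegative weighted losses.
- We show that FedDAE itself can lose an unbounded factor with two sources, where the optimal loss is bounded.

Sec. 2 gives the setting, the lower bound and the estimates. Sec. 3 works out two examples, and Sec. 4 concludes. The proofs are in the appendix.

## 2. Method

We write $x\lesssim y$ when $x\le cy$ for an absolute constant $c$, and $x\asymp y$ when both directions hold. We put $x\wedge y=\min(x,y)$. Throughout, $K\ge2$ and $n\ge3$.

### 2.1. Setting

Let $p_T$ and $p_j$ be the feature densities of the target and the $j$th source.

**Assumption 1.** If $p_T(x)>0$, then $p_j(x)>0$ for every $j$.

**Assumption 2.** The conditional law of the output given the features is the same at the target and at every source.

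We fix one predictor and write $L\in[0,1]$ for its loss and $\mu=\mathbb E_TL$ for its target risk. Source $j$ has $n$ i.i.d. validation points, independently of the other sources. It knows $r_j=p_T/p_j$ exactly, as in the limit taken in Ref. [1]. Its weighted losses $Z_{ji}=r_j(X_{ji})L_{ji}$ are nonnegative and have mean $\mu$. Define
$$M_j=\mathbb EZ_{j1}^2,\qquad V=\Big(\sum_{j=1}^K\frac n{M_j}\Big)^{-1}.$$
An oracle that weights the source means in proportion to $1/M_j$ has variance at most $V$. The variance targeted by FedDAE is
$$V_{DA}=\Big(\sum_{j=1}^K\frac n{\operatorname{Div}_j}\Big)^{-1}\le V,\qquad \operatorname{Div}_j=\inf_\eta\operatorname{Var}\big[Z_{j1}+\eta(r_j(X_{j1})-1)\big].$$

**Definition 1.** A *ratio–loss estimate* is a possibly randomized function of all pairs $(r_j(X_{ji}),L_{ji})$ and of the laws of $r_j(X_{j1})$, $j=1,\dots,K$.

This class contains the estimates of Refs. [1] and [2], and every interactive protocol run on these quantities. It excludes procedures that make other use of the features.

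**Definition 2.** For $C\in[1,\infty]$, let $\mathcal F(C)$ be the set of instances with $r_j\le C$ for all $j$ and $\mu\ge1/4$. The *price* $\Gamma(K,n,C)$ is the infimum of all $\gamma$ for which some ratio–loss estimate $\hat f$ satisfies
$$\mathbb P\big(|\hat f-\mu|^2\le\gamma V\big)\ge0.9\quad\text{on every instance in }\mathcal F(C).$$

The condition $\mu\ge 1/4$ fixes the scale against which $C$ is measured.

For comparison, suppose all ratios could be evaluated at all points. The balance heuristic $n^{-1}\sum_{j,i}L_{ji}/\sum_kr_k(X_{ji})^{-1}$ is unbiased [6]. For any weights with $\sum_j\alpha_j=1$, the Cauchy–Schwarz inequality bounds its variance by
$$\frac1n\mathbb E_T\frac{L^2}{\sum_kr_k^{-1}}\le\frac1n\sum_j\alpha_j^2\,\mathbb E_T[r_jL^2]=\frac1n\sum_j\alpha_j^2M_j .$$
The minimum of the right side is $V$. Any price above $10$ is therefore due to keeping the features at their sources.

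### 2.2. Estimation of the target risk

#### 2.2.1. Lower bound

Put
$$\Gamma_*=\min\Big\{1+\frac C{\sqrt n},\ \frac K{(n\wedge\log K)^3}\Big\}.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $K,n,C$ and every ratio–loss estimate $\hat f$, some instance in $\mathcal F(C)$ has*
$$\mathbb P\big(|\hat f-\mu|^2\ge c\,\Gamma_*V\big)\ge1/4.$$
*The instance has a zero–one loss and ratios with at most two values, and $\operatorname{Div}_j\ge M_j/4$ for all $j$.*

For the upper bounds, each source forms three disjoint folds of size $m=\lfloor n/3\rfloor$. On the first fold it computes
$$\hat\mu_j=\frac1m\sum_iZ_{ji},\qquad\hat\sigma_j=\frac1m\Big(\sum_iZ_{ji}^2\Big)^{1/2}.$$

#### 2.2.2. FedSWE

A source that has missed its large values has a small $\hat\sigma_j$, but its mean also falls short of $\mu$. We count this shortfall as part of its standard error. For $C<\infty$ and a trial value $t>0$, let
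$$\hat s_j(t)=\hat\sigma_j+\big((t-\hat\mu_j)_+\wedge C/m\big),\qquad w_j(t)=\hat s_j(t)^{-2},\qquad W(t)=\sum_jw_j(t).$$
Let $\hat\mu_j'$ be the mean of the second fold, and put $\Gamma_0=1+8C/\sqrt m$. The federated shortfall-weighted estimate (FedSWE) is
$$\hat f_{SW}=\sup_{t>0}\ \min\Big\{t,\ \frac{\sum_jw_j(t)\hat\mu_j'}{W(t)}-A\sqrt{\frac{\Gamma_0}{W(t)}}\Big\},\tag{1}$$
where $A$ is a large absolute constant. Each source sends only $(\hat\mu_j,\hat\sigma_j,\hat\mu'_j)$.

**Theorem 2.** *On every instance in $\mathcal F(C)$, with probability at least $0.9$,*
$$0\le\mu-\hat f_{SW}\lesssim\sqrt{(1+C/\sqrt n)\,V}.$$

#### 2.2.3. FedPTE

When $C$ is very large, the missing values may not appear at any source. We then use only the fact that truncation lowers the mean of a nonnegative variable. To test whether $\mu\le t$, we estimate a polynomial that is bounded when the truncated mean is below $t$ and grows quickly above $t$.

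The truncation level must be high enough to make the bias negligible. A polynomial of high degree in such a lightly truncated mean is too noisy. We therefore split the mean into dyadic layers, represented by $\tau_1,\dots,\tau_J$ below, and give the higher layers smaller degrees.

**Lemma 1.** *There are absolute constants $c_0,C_0,D_0>0$ with the following property. For every integer $D\ge D_0$ and $J=\lceil2\log_2D\rceil$, there is a real polynomial*
$$G(y,\tau)=\sum_\alpha c_\alpha\,y^{\alpha_0}\tau_1^{\alpha_1}\cdots\tau_J^{\alpha_J}$$
*of total degree at most $3D$ such that, with $\theta=\sum_i\tau_i-y$:*

(i) *$|G|\le2$ if all $\tau_i\ge0$, $\theta\le0$ and $y\le1$;*

(ii) *$G\ge\frac15e^{D\sqrt\theta}$ if $0\le\tau_i\le c_02^{-i}$ for all $i$ and $0\le\theta\le1/D$;*

(iii) *$\|G\|:=\sum_\alpha|c_\alpha|\,2^{\sum_ii\alpha_i}\le e^{C_0D}$.*

Fix the constants
$$C_1=4C_0+12\log2,\qquad \kappa=\max(8,\,1/c_0,\,18C_1),\qquad c_1=\tfrac16\wedge\tfrac1{4C_1},$$
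and put $D=\lfloor c_1(m\wedge\log K)\rfloor$ and $H=e^{C_1D}$. Then $6D\le m$ and $H\le K^{1/4}$. We may enlarge $D_0$ without changing the other constants.

Suppose $D\ge D_0$. Given $t$ and a scale $R>0$, put $B=mR/(\kappa D)$. For the weighted loss $Z$ of a source, define
$$y=\frac{t-\mathbb E(Z\wedge B)}R,\qquad\tau_i=\frac{\mathbb E\big[(Z\wedge2^iB)-(Z\wedge2^{i-1}B)\big]}R,\quad 1\le i\le J.\tag{2}$$
The source *passes* if its second fold satisfies
$$\sum_i\big((Z_i/B)\wedge1\big)^2\le\kappa D,\qquad\Big|\frac1m\sum_i(Z_i\wedge B)-t\Big|\le\frac R2.\tag{3}$$
It splits its third fold into $6D$ blocks of size $\lfloor m/(6D)\rfloor$ and estimates the quantities (2) by their sample versions on each block. In every monomial of $G^2$, it replaces the factors by estimates from distinct blocks. This gives an unbiased estimate $U$ of $G(y,\tau)^2$. The source reports
$$\Psi(t,R)=\mathbf 1\{\text{pass}\}\cdot\max(-H,\,U\wedge H).\tag{4}$$

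**Lemma 2.** *Let $Z\ge0$ have mean $\mu$, and put $\gamma=(\mu-t)/R$. Then:*

(i) *$\mathbb E\Psi\ge-1$;*

(ii) *$\mathbb E\Psi\le5$ if $\mu\le t$;*

(iii) *$\mathbb E\Psi\ge\frac1{50}\exp\big(2\sqrt{D^2\gamma-1}\big)-1$ if $\mathbb EZ^2/m\le R^2/(\kappa^2D)$ and $D^{-2}\le\gamma\le D^{-1}$.*

### 2.3. Algorithm and optimality

The federated polynomial testing estimate (FedPTE) inverts these tests. Below, $A_0$ is the absolute constant of Lemma A1(iv).

**Algorithm 1 (FedPTE).**

1. Each **source** sends $(\hat\mu_j,\hat\sigma_j)$.
2. The **target** computes $\hat\mu_0=\max_j(\hat\mu_j-A_0\sqrt{\log K}\,\hat\sigma_j)_+$. If $D<D_0$, it returns $\hat f_{PT}=\hat\mu_0$.
3. Otherwise the **target** announces all pairs $(t,R)$ with
$$R=\kappa\sqrt D\,2^k\hat\sigma_j>0,\qquad t=\hat\mu_0+lR/D^2,$$
for integers $1\le j\le K$, $|k|\le1+\log_2K$ and $0\le l\le K$.
4. Each **source** sends its statistic $\Psi_j(t,R)$ from (4) for every pair.
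5. The **target** flags the pairs with $K^{-1}\sum_j\Psi_j(t,R)>6$. It returns $\hat f_{PT}$, the largest of $\hat\mu_0$ and the flagged values of $t$.

**Theorem 3.** *Let the sources have arbitrary laws on $[0,\infty)$ with a common mean $\mu\in(0,\infty)$. Some $M_j$ may be infinite. With probability at least $0.9$,*
$$0\le\mu-\hat f_{PT}\lesssim\sqrt{\frac{K\,V}{(n\wedge\log K)^3}}.$$

Using whichever estimate has the smaller bound, and comparing with Theorem 1, gives the main result.

**Corollary 1.** *For all $K\ge2$, $n\ge3$ and $C\in[1,\infty]$,*
$$\Gamma(K,n,C)\asymp\min\Big\{1+\frac C{\sqrt n},\ \frac K{(n\wedge\log K)^3}\Big\}.$$

We always have $V_{DA}\le V$. We also have $V\le4V_{DA}$ when $\operatorname{Div}_j\ge M_j/4$ for all $j$. The last sentence of Theorem 1 therefore transfers the result to the benchmark of Ref. [1].

**Corollary 2.** *If $V$ is replaced by $V_{DA}$ in Definition 2, the price is at least of order $\Gamma_*$. On the instances with $\operatorname{Div}_j\ge M_j/4$ for all $j$, it is exactly of order $\Gamma_*$.*

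## 3. Examples

The following instances are also used to prove Theorem 1. Fix a finite $C$ and put $\rho=C/(2C-1)\le1$. Choose $a_j,u_j\in[0,1]$ with $a_j+u_j=2\mu$ for all $j$.

Let $Q_j$ be the law of a pair $(S,Y)$ in which $S$ is a fair bit, and $Y$ is Bernoulli$(a_j)$ given $S=0$ and Bernoulli$(u_j)$ given $S=1$. Every $Q_j$ gives $Y$ the law Bernoulli$(\mu)$. At the target, draw $Y$ from this law. Then draw $S_j\sim Q_j(\cdot\mid Y)$ independently and set $X=(S_1,\dots,S_K)$. Adding independent uniform noise on $[0,1)$ to each coordinate makes the features continuous.

Use the zero predictor with absolute loss, so that $L=Y$. Define $p_j=p_T/r_j$, where $r_j=C$ if $S_j=1$ and $r_j=\rho$ otherwise. This is a density because $1/(2C)+1/(2\rho)=1$.

At source $j$, the pair $(S_j,L)$ has the law $P_{a_j,u_j}$ given by
$$\mathbb P(S_j=1)=\frac1{2C},\qquad\mathbb P(L=1\mid S_j=0)=a_j,\qquad\mathbb P(L=1\mid S_j=1)=u_j.$$
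The law of $r_j$ does not depend on $(a_j,u_j)$. Conditioning on $S_j$ gives
$$M_j=\tfrac12(\rho a_j+Cu_j),\qquad\operatorname{Div}_j\ge\tfrac12\big[\rho a_j(1-a_j)+Cu_j(1-u_j)\big].\tag{5}$$

**Case 1: FedDAE with two sources.** Let $n\to\infty$ with $\sqrt n\ll C\ll n$. Take $\mu=1/4$, $u_1=0$ and $u_2=C/n$. With probability tending to $e^{-1/2}$, each source sees both values of $S_j$ and sees no loss with $S_j=1$.

The local estimate in FedDAE is the least-squares line of $Z$ on $r_j$, evaluated at $r_j=1$. On the above event it equals $\hat a_j/2$, where $\hat a_j$ is the mean loss among the points with $S_j=0$. Both residual variances tend to $1/16$, so both weights tend to $1/2$. FedDAE therefore has error $(1+o_P(1))\,C/(4n)$, while $V\le1/(2n)$. It loses a factor of order $C^2/n\to\infty$. By Theorem 3, the optimal factor for $K=2$ is bounded.

**Case 2: the control variate.** Let $C\ge10nK$. Compare the instance with all $(a_j,u_j)=(1/2,0)$ to the instance with all $(a_j,u_j)=(1/2,1)$. Their risks are $1/4$ and $3/4$, and the laws of their data are within total variation $nK/(2C)\le1/20$.

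Taking $\eta=0$ in the first instance and $\eta=-1$ in the second shows that $V_{DA}\le1/(nK)$ in both. Every ratio–loss estimate thus loses a factor of at least $nK/16$ against $V_{DA}$ on one of them. Some restriction like the one in Corollary 2 is therefore necessary.

## 4. Conclusion

We have determined the order of the worst-case loss caused by estimating the source weights. It is bounded for all $K$ exactly when $C=O(\sqrt n)$. Beyond that point it grows linearly in $C$, until it reaches $K/(n\wedge\log K)^3$. No refinement of FedDAE that uses only ratios and losses can do better.

The results concern one predictor, exact density ratios, equal sample sizes and a fixed confidence level. The constants in FedPTE are large, so its role is to show that the lower bound is sharp. Estimated density ratios, and procedures that model the loss as a function of the features, are not covered.

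## Appendix

### A1. A lemma on one source

Let $Z_1,\dots,Z_m$ be i.i.d. copies of $Z\ge0$, with mean $\mu\in(0,\infty)$ and $Z\le mb$ for some $b\in(0,\infty]$. Define $\hat\mu$ and $\hat\sigma$ as in Sec. 2.2, and put
$$v=\mathbb EZ^2/m,\qquad\hat s(t)=\hat\sigma+\big((t-\hat\mu)_+\wedge b\big),\qquad\phi(x)=x^2\wedge x.$$
Let $s>0$ be the unique solution of $m\,\mathbb E\phi(Z/(ms))=1$. This is a version of the scale introduced by Klass [16].

**Lemma A1.**

(i) *$\mu/(2\sqrt m)\le s\le\sqrt v$ and $v\le s^2+bs$.*

(ii) *$\mathbb E\hat\sigma\le2s$, $\ \mathbb E|\hat\mu-\mu|\le3s$, and $\mathbb P(\hat\sigma\ge s/2)\ge s^2/(4v)$.*

(iii) *For $d\ge0$ and $h>0$, $\ \mathbb P(\hat s(\mu+d)\le h)\le\exp\{2-(s+(d\wedge b))/(3h)\}$.*

(iv) *For an absolute constant $A_0$ and all $K\ge2$, $\ \mathbb P(\hat\mu-\mu>A_0\sqrt{\log K}\,\hat\sigma)\le1/(100K)$.*

**Proof.** (i) Put $x=Z/(ms)$. Take expectations in the inequalities $x\le\sqrt{\phi(x)}+\phi(x)$ and $\phi(x)\le x^2\le(1+b/s)\phi(x)$.

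(ii) Split each $x_i=Z_i/(ms)$ according to whether $x_i\le1$. The sum of squares of the small parts has mean at most $1$, and so does the sum of the large parts. This gives the first two bounds.

The variable $Y=\sum_i\phi(x_i)$ satisfies $Y\le\hat\sigma^2/s^2$, $\mathbb EY=1$ and $\mathbb EY^2\le1+v/s^2\le2v/s^2$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge1/4)\ge s^2/(4v)$.

(iii) Now put $x=Z/(mh)$, $\alpha=m\mathbb E(x\wedge1)^2$ and $\beta=m\mathbb E(x-1)_+$. Since $\phi(\lambda x)\ge\lambda\phi(x)$ for $\lambda\ge1$,
$$\alpha+\beta=m\mathbb E\phi(x)\ge s/h-1.$$
The event in (iii) implies $\sum_ix_i^2\le1$. As $e^{-z}\le1-z/2$ on $[0,1]$, its probability is at most $e^{1-\alpha/2}$. If $h\ge b$, then $\beta=0$ and $(d\wedge b)/h\le1$, and the claim follows.

If $h<b$, the event also implies
$$\sum_ix_i\ge\frac{\mu+d}h-1=m\mathbb E(x\wedge1)+\beta+\frac dh-1.$$
On the event, $\prod_i(1+(x_i\wedge1))\ge\exp(\sum_ix_i-1/2)$. This product has mean at most $\exp(m\mathbb E(x\wedge1))$, so the probability is also at most $e^{3/2-\beta-d/h}$. The geometric mean of the two bounds, with weights $2/3$ and $1/3$, proves the claim.

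(iv) If $\hat\mu>\mu$, then $\hat s(\mu)=\hat\sigma$. By (ii) and (iii), outside an event of probability $2/(300K)$, this forces $cs/\log K\le\hat\sigma\le600Ks$ for an absolute $c>0$. Cover this range by $O(\log K)$ intervals $(h/2,h]$.

Markov's inequality applied to $\prod_i(1+zZ_i/(mh))$ gives
$$\mathbb P(\hat\sigma\le h,\ \hat\mu-\mu\ge zh)\le e^{-z^2/2}.$$
Take $z=\frac12A_0\sqrt{\log K}$ with $A_0$ large, and sum over the intervals. ∎

Below, $s_j$ and $v_j=M_j/m$ denote these quantities for source $j$. We write $V_m=(\sum_jv_j^{-1})^{-1}$, so that $V_m\le5V$.

### A2. Proof of Theorem 1

It suffices to treat finite $C$. We use the instances of Sec. 3 and reveal all pairs $(S_j,L)$ to the estimate. All parameters below satisfy $a_j,u_j\le3/4$, so (5) gives $\operatorname{Div}_j\ge M_j/4$.

For a reference law $P_*=P_{a_*,u_*}$, write $\langle P,P'\rangle=\sum PP'/P_*$. For $n$ observations we use the reference law $P_*^n$. Direct calculation gives
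$$\langle P_{a,u},P_{a',u'}\rangle=1+\Big(1-\frac1{2C}\Big)\frac{(a-a_*)(a'-a_*)}{a_*(1-a_*)}+\frac{(u-u_*)(u'-u_*)}{2Cu_*(1-u_*)}.\tag{6}$$

Let $K_0$ be a large absolute constant. If $C<\sqrt n$ or $K<K_0$, then $\Gamma_*\lesssim1$. In this case take all $u_j=0$, and take either all $a_j=1/2$ or all $a_j=1/2+1/(10\sqrt{nK})$. The chi-square divergence between the two laws of the data is at most $e^{0.04}-1$, and both instances have $V\le1/(2nK)$. The two-point argument proves the claim.

From now on, let $C\ge\sqrt n$ and $K\ge K_0$. In this proof only, put
$$D=n\wedge\lceil4\log K\rceil,\quad w=\frac{\sqrt{D/n}}{40},\quad\Delta=\frac1{40\sqrt n},\quad\varepsilon^2=\frac{w^2}{16D^4}\wedge\frac C{7000Kn^{3/2}}.$$
Then $\varepsilon,\Delta\le w\le1/40$ and $nK\varepsilon^2\gtrsim\Gamma_*$.

*Step 1: two priors.* We use the moment-matching construction of Refs. [13] and [14]. Map $[1/2-w,1/2]$ affinely onto $[-1,1]$. The point $1/2+\varepsilon$ goes to some $x_*\in(1,1+1/(2D^2)]$.

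Let $\ell_k$ be the Lagrange basis polynomials at the nodes $\cos(k\pi/D)$, $0\le k\le D$. The values $\ell_k(x_*)$ sum to $1$ and have signs $(-1)^k$. Hence, with $T_D$ the Chebyshev polynomial,
$$\sum_k|\ell_k(x_*)|=T_D(x_*)\le\cosh1<2.$$
Move the negative terms of the interpolation formula to the other side and normalize. This gives probability measures $\nu_0,\nu_1$ with equal moments up to order $D$. Both are supported on $[1/2-w,1/2]$, except that $\nu_1$ has an atom of mass at least $2/3$ at $1/2+\varepsilon$.

For $i=0,1$, draw $a'$ from $(\nu_i+\delta_{1/2})/2$. Let $a$ be $a'$ or $a'-\Delta$ with equal probabilities, and call its law $\pi_i$. These laws again have equal moments up to order $D$, and
$$\pi_0\{1/2\}\ge1/8,\qquad\pi_1\{1/2+\varepsilon\}\ge1/8.$$
Define three laws for the data of one source:
$$\Pi_0=\int P^n_{a,\frac12-a}\,d\pi_0,\qquad\Pi'=\int P^n_{a,\frac12+\varepsilon-a}\,d\pi_0,\qquad\Pi_1=\int P^n_{a,\frac12+\varepsilon-a}\,d\pi_1.$$

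*Step 2: $\Pi'$ and $\Pi_1$ are close.* Take $u_*=3w$ and $a_*=1/2+\varepsilon-3w$. On both supports, $a-a_*=u_*-u\in[0,3w]$. Thus (6) equals $1+\chi(a-a_*)(a'-a_*)$ with $\chi\le5+1/(3Cw)$. Since $C\ge\sqrt n$, we have $9n\chi w^2\le0.11D$. The binomial theorem gives
$$\|\Pi'-\Pi_1\|^2=\sum_{k=D+1}^n\binom nk\chi^k\Big(\int(a-a_*)^k\,d(\pi_0-\pi_1)\Big)^2\le\sum_{k=D+1}^n\Big(\frac{0.11\,eD}k\Big)^k.$$
The sum is empty if $D=n$. Otherwise it is at most $e^{-D}\le K^{-4}$. So the total variation distance between $(\Pi')^K$ and $\Pi_1^K$ is at most $1/K$.

*Step 3: $\Pi_0$ and $\Pi'$ are close.* Fix $a'\in[1/2-w,1/2]$. For $\delta\in[0,\varepsilon]$, put
$$u=1/2-a'+\delta,\qquad P=P_{a',u},\qquad Q=P_{a'-\Delta,\,u+\Delta},$$
and use $Q$ as the reference law. Let a dot or $\partial$ denote the derivative in $\delta$. Then $\dot P=\dot Q$, and (6) gives
$$\|\dot P\|^2\le\frac1{C\Delta},\qquad\|P\|^2-1=\|P-Q\|^2\le5\Delta^2+\frac\Delta C\le\frac1n.$$
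Since $\langle\dot P,P\rangle=\langle\dot P,P-Q\rangle$,
$$\|\partial P^n\|^2=n\|\dot P\|^2\|P\|^{2n-2}+n(n-1)\langle\dot P,P\rangle^2\|P\|^{2n-4}\le2en\|\dot P\|^2.$$
Also $\|\partial Q^n\|^2=n\|\dot P\|^2$. The Fisher information for $\delta$ in the mixture $(P^n+Q^n)/2$ is therefore at most
$$\|\partial P^n\|^2+\|\partial Q^n\|^2\le\frac{7n}{C\Delta}=\frac{280\,n^{3/2}}C.$$

Integrating over $\delta$ bounds the squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ between the endpoints by $70\varepsilon^2n^{3/2}/C\le1/(100K)$. By convexity, the bound survives averaging over $a'$, which produces $\Pi_0$ and $\Pi'$. By subadditivity, $\Pi_0^K$ and $(\Pi')^K$ are within total variation $1/10$.

*Step 4: conclusion.* The laws $\Pi_0^K$ and $\Pi_1^K$ are mixtures of instances with risks $1/4$ and $1/4+\varepsilon/2$. They are within total variation $1/10+1/K$. Under one of them, $|\hat f-\mu|\ge\varepsilon/4$ with probability at least $0.4$.

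Under either prior, at least $K/16$ sources have $u_j=0$, except with probability $e^{-K/64}$. On that event, (5) gives $V\le8/(nK)$. Hence some fixed instance has $V\le8/(nK)$ and $\mathbb P(|\hat f-\mu|\ge\varepsilon/4)\ge1/4$. Since $nK\varepsilon^2\gtrsim\Gamma_*$, the theorem follows. ∎

### A3. Proof of Theorem 2

Put $b=C/m$ and $\delta=1/(8\sqrt m)$. Then $\Gamma_0=1+b/\delta$, and $s_j\ge\delta$ by Lemma A1(i). Let
$$e_j=\hat\mu_j'-\mu,\qquad N(t)=\sum_jw_j(t)e_j,\qquad\Lambda=\sup_{t\ge\mu}\frac{|N(t)|}{\sqrt{W(t)}}.$$

We first claim that, conditionally on the first folds,
$$\mathbb E\sup_{t\ge t_0}|N(t)|\lesssim\Big(\sum_jw_j(t_0)^2v_j\Big)^{1/2}.\tag{7}$$
By symmetrization [17], we may multiply the $e_j$ by independent standard Gaussians, at the cost of a constant. Condition on the $e_j$ and put $Q(t)=\sum_jw_j(t)^2e_j^2$. All $w_j$ are nonnegative and nonincreasing, so the Gaussian increment between $t$ and $t'$ has variance at most $|Q(t)-Q(t')|$. This remains true if we adjoin an index at which all weights vanish. The Sudakov–Fernique comparison with Brownian motion on $[0,Q(t_0)]$ bounds the conditional expectation by $O(\sqrt{Q(t_0)})$. Since $\mathbb Ee_j^2\le v_j$, (7) follows.

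Let $d_0=0$ and $d_k=2^{k-1}\delta$ for $1\le k\le k_*$, where $k_*$ is the first index with $d_k\ge b$. Let $d_{k_*+1}=\infty$. Put
$$s_{jk}=s_j+(d_k\wedge b),\qquad W_k=\sum_js_{jk}^{-2}.$$
For $0\le k\le k_*$, we have $s_{j,k+1}\le2s_{jk}$, $\ s_{jk}\ge2^{k-2}\delta$ and $2^k\le4\Gamma_0$. Lemma A1(i) then gives
$$v_j/s_{jk}^2\le1+b/s_{jk}\le8\Gamma_02^{-k}.$$
Integrating the tail bound in Lemma A1(iii) gives $\mathbb Ew_j(\mu+d_k)^2\lesssim s_{jk}^{-4}$. By (7),
$$\mathbb E\sup_{t\ge\mu+d_k}|N(t)|\lesssim(\Gamma_02^{-k}W_k)^{1/2}.\tag{8}$$

Next put $\zeta_k=W_k^{-1}\sum_js_{jk}^{-3}\,\hat s_j(\mu+d_{k+1})$. Lemma A1(ii) gives $\mathbb E\zeta_k\le10$. By monotonicity and Jensen's inequality for $x\mapsto x^{-2}$,
$$W(t)\ge W_k/\zeta_k^2\qquad\text{for }t\le\mu+d_{k+1}.\tag{9}$$
Apply (8), (9) and the Cauchy–Schwarz inequality on each interval $[\mu+d_k,\mu+d_{k+1})$. This yields
$$\mathbb E\Lambda^{1/2}\lesssim\sum_{k=0}^{k_*}(\Gamma_02^{-k})^{1/4}\lesssim\Gamma_0^{1/4}.$$
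For $A$ large, Markov's inequality shows that $\Lambda\le A\sqrt{\Gamma_0}$ and $\zeta_0\le200$ with probability at least $0.9$.

On this event, the second entry of the minimum in (1) is at most $\mu$ for all $t\ge\mu$. The first entry is below $\mu$ for $t<\mu$. Thus $\hat f_{SW}\le\mu$. Taking $t=\mu$ gives
$$\mu-\hat f_{SW}\le2A\sqrt{\Gamma_0/W(\mu)}\le400A\sqrt{\Gamma_0/W_0}.$$
Finally, $W_0=\sum_js_j^{-2}\ge1/V_m$. ∎

### A4. Proof of Lemma 1

*Construction.* For $1\le i\le J$, let $k_i=\lceil D2^{-i/4}\rceil$ and define the Jackson kernel
$$F_i(x)=\big(T_{2k_i+1}(x)/x\big)^4.$$
It is an even, nonnegative polynomial of degree $8k_i$. The identity $|T_{2k+1}(x)|=|\sin((2k+1)\arcsin x)|$ shows that $F_i(x)\le(2k_i+1)^4\wedge x^{-4}$ on $[-1,1]$, and that $F_i(x)\gtrsim k_i^4$ for $|x|\le1/(2k_i+1)$. So independent variables $\eta_i$ with densities proportional to $F_i$ on $[-1,1]$ satisfy $\mathbb E\eta_i^2\lesssim k_i^{-2}$. Since $2^J<2D^2$, we also have $\sum_ik_i^{-2}\lesssim1/D$.

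Let $\xi=(\xi_0,\dots,\xi_J)$ be a random unit vector whose density with respect to surface measure is proportional to $\xi_0^2\prod_{i\ge1}F_i(\xi_i)$. The law of $(\xi_1,\dots,\xi_J)$ is the law of $\eta$ reweighted by $(1-|\eta|^2)_+^{1/2}$. This weight lies between $1-|\eta|^2$ and $1$, so its mean is at least $1/2$ for large $D$. Hence
$$\mathbb E\xi_i^2\lesssim2^{i/2}/D^2\quad(i\ge1),\qquad\sum_{i\ge1}\mathbb E\xi_i^2\lesssim1/D.\tag{10}$$

Let $g$ be the Taylor polynomial of degree $6D$ of $x\mapsto\cos(Dx)$. For complex $x$ we have $|g(x)|\le e^{D|x|}$. For $|x|\le1$ we have
$$|g(x)-\cos(Dx)|\le\sum_{k>6D}(e/6)^k\le0.01.$$
The polynomial $\Phi(z)=\mathbb E\,g(\sum_{i=0}^J\xi_iz_i)$ is even in each coordinate. It is therefore a polynomial of degree at most $3D$ in $z_0^2,\dots,z_J^2$. Define $G(y,\tau)=\Phi(z)$ through
$$z_i^2=\tau_i\quad(i\ge1),\qquad z_0^2=y-\sum_i\tau_i=-\theta.$$

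*Proof of (i).* Here $z$ is real and $|z|^2=y\le1$. So $|G|\le1.01$.

*Proof of (ii).* Here $z_0$ is imaginary, and $\sum_i|z_i|^2\le1$ if $c_0\le1/2$. Put $X=\sum_{i\ge1}\xi_i\sqrt{\tau_i}$. By symmetry in $\xi_0$,
$$G\ge\mathbb E\big[\cos(DX)\cosh(D\xi_0\sqrt\theta)\big]-0.01.$$
The ratio $\cosh(D\xi_0\sqrt\theta)/\cosh(D\sqrt\theta)$ lies in $(0,1]$. It is at least $1-D\sqrt\theta(1-|\xi_0|)$, and $1-|\xi_0|\le\sum_{i\ge1}\xi_i^2$. Also $\cos(DX)\ge1-D^2X^2/2$, and $\mathbb EX^2=\sum_i\tau_i\mathbb E\xi_i^2$ by symmetry. By (10),
$$\frac{\mathbb E[\cos(DX)\cosh(D\xi_0\sqrt\theta)]}{\cosh(D\sqrt\theta)}\ge1-D\sqrt\theta\sum_{i\ge1}\mathbb E\xi_i^2-\frac{D^2}2\sum_{i\ge1}\tau_i\mathbb E\xi_i^2\ge1-O(D^{-1/2})-O(c_0).$$
This is at least $1/2$ for small $c_0$ and large $D_0$. Thus $G\ge\frac14e^{D\sqrt\theta}-0.01\ge\frac15e^{D\sqrt\theta}$.

*Proof of (iii).* We claim that every monomial of $G$ satisfies
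$$\alpha_i+\dots+\alpha_J\le d_i:=1+4\sum_{l\ge i}k_l\qquad(1\le i\le J).\tag{11}$$
We use the Funk–Hecke theorem [18]: on a sphere, integration against a continuous function of the inner product maps each space of spherical harmonics into itself.

Let $I=\{0,i,\dots,J\}$, and condition on $\xi_1,\dots,\xi_{i-1}$. Then $\xi_I$ lies on a sphere and has a polynomial density of degree at most $2d_i$. This density is a sum of spherical harmonics of degree at most $2d_i$.

Fix real $z_1,\dots,z_{i-1}$, and let $z_I$ range over a real sphere centered at the origin. By Funk–Hecke, the conditional expectation defining $\Phi$ agrees on this sphere with a polynomial of degree at most $2d_i$ in $z_I$. The same holds for $\Phi$ after averaging over $\xi_1,\dots,\xi_{i-1}$. Averaging over sign changes makes this a polynomial of degree at most $d_i$ in $(z_l^2)_{l\in I}$.

The squared radius of the sphere is $y-\tau_1-\dots-\tau_{i-1}$. Eliminating $z_0^2$ shows that $G$ has degree at most $d_i$ in $(\tau_i,\dots,\tau_J)$ for all $(y,\tau_1,\dots,\tau_{i-1})$ in an open set. This proves (11).

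Summing (11) over $i$ gives $\sum_ii\alpha_i\le\sum_id_i\lesssim D$. On the complex polydisc $|y|\le1$, $|\tau_i|\le2^{-i}$, we have $\sum_i|z_i|^2\le3$, and hence $|G|\le e^{2D}$. Cauchy's estimate gives $|c_\alpha|\le e^{2D}2^{\sum_ii\alpha_i}$. There are at most $2^{3D+J+1}$ monomials, so $\|G\|\le e^{C_0D}$. ∎

### A5. Proof of Lemma 2

Put $q=m\,\mathbb E((Z/B)\wedge1)^2$. Call the law of $Z$ *regular* if $q\le2\kappa D$ and $|y|\le1$. By (2),
$$\theta=\frac{\mathbb E(Z\wedge2^JB)-t}R\le\gamma.$$

*Laws that are not regular.* If $q>2\kappa D$, the Chernoff bound shows that the first condition in (3) has probability at most $e^{-\kappa D/4}$.

If $q\le2\kappa D$ and $|y|>1$, the second condition requires $\sum_i((Z_i/B)\wedge1)$ to deviate from its mean by $\kappa D/2$ in a fixed direction. Bernstein's inequality bounds this probability by $e^{-\kappa D/18}$.

In both cases $|\mathbb E\Psi|\le He^{-\kappa D/18}\le1$, so (i) and (ii) hold.

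*Regular laws.* The $i$th layer in (2) is at most $2^{i-1}B\,\mathbf 1\{Z>B\}$, and $\mathbb P(Z>B)\le2\kappa D/m$. Each block has at least $m/(12D)$ points, and $B/R=m/(\kappa D)$. The block estimates therefore satisfy
$$\tau_i\le2^i,\qquad\operatorname{Var}\hat\tau_i\le6\cdot4^i/\kappa,\qquad\operatorname{Var}\hat y\le24/\kappa.$$
So $\|\hat\tau_i\|_{L^2}\le2\cdot2^i$ and $\|\hat y\|_{L^2}\le2$.

The norm in Lemma 1(iii) is submultiplicative. Independence of the blocks and the triangle inequality give
$$\|U\|_{L^2}\le2^{6D}\|G\|^2\le\sqrt H.$$
Clipping at $\pm H$ thus changes the mean of $U$ by at most $\mathbb EU^2/H\le1$. Since the folds are independent,
$$\big|\mathbb E\Psi-\mathbb P(\text{pass})\,G(y,\tau)^2\big|\le1.\tag{12}$$
This proves (i). If $\mu\le t$, then $\theta\le0$, and Lemma 1(i) gives (ii).

*Proof of (iii).* The moment condition says that $\mathbb EZ^2\le RB/\kappa$. Hence $q\le D$. The inequality $(Z-x)_+\le Z^2/(4x)$ gives
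$$\tau_i\le2^{-i}/(2\kappa),\qquad\gamma-D^{-2}\le\theta\le\gamma.$$
In particular $|y|=|\sum_i\tau_i-\theta|\le1/4$, so the law is regular.

By the inequalities of Markov and Chebyshev, (3) fails with probability at most $1/\kappa+16/(\kappa^2D)\le1/2$. Now apply (12) and Lemma 1(ii). ∎

### A6. Proof of Theorem 3

*Step 1: the initial estimate.* Put $s_{\min}=\min_js_j$. Lemma A1(iv) and a union bound give $\hat\mu_0\le\mu$ with probability at least $0.99$. Lemma A1(ii), applied to a source attaining $s_{\min}$, gives $\mu-\hat\mu_0\lesssim s_{\min}\sqrt{\log K}$ with probability at least $0.99$. We also always have $\mu-\hat\mu_0\le\mu\le2s_{\min}\sqrt m$. So, with probability at least $0.98$,
$$0\le\mu-\hat\mu_0\lesssim s_{\min}\sqrt{D+1}.\tag{13}$$

Since $s_{\min}^2\le\min_jv_j\le KV_m$, this proves the theorem when $D<D_0$. Assume from now on that $D\ge D_0$. Then $D\asymp n\wedge\log K$ and $K\ge e^{6D}$.

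*Step 2: all tests concentrate.* The announced pairs depend only on the first folds, and there are at most $K^3$ of them. Given the first folds, the statistics $\Psi_j(t,R)$ are independent over $j$ and bounded by $K^{1/4}$. By Hoeffding's inequality, all their averages differ from their conditional means by less than $1$, except with probability $2K^3e^{-\sqrt K/2}$.

Work on this event and on (13). By Lemma 2(ii), no $t\ge\mu$ is flagged. Thus $\hat\mu_0\le\hat f_{PT}\le\mu$. If $s_{\min}^2\le KV_m/D^4$, then (13) finishes the proof. We may therefore assume
$$v_j\ge s_j^2>KV_m/D^4\qquad\text{for all }j.\tag{14}$$

*Step 3: many sources share a variance bound.* The numbers $\omega_j=KV_m/v_j$ sum to $K$. There is some $\omega\in\{\frac12,1,2,4,\dots\}$ for which
$$\mathcal S=\{j:\omega_j\ge\omega\}\quad\text{satisfies}\quad|\mathcal S|\ge K/(16\omega^2).$$
Otherwise we would have $\sum_j\omega_j<K/2+\sum_\omega2\omega\cdot K/(16\omega^2)=K$.

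By (14), $\omega\le D^4$. Put $v=KV_m/\omega$. Every $j\in\mathcal S$ has $v_j\le v$ and $s_j^2\ge v/(2D^4)$.

*Step 4: a suitable scale is announced.* By Lemma A1(ii), some $j\in\mathcal S$ has $\hat\sigma_j\ge s_j/2\ge\sqrt v/K$, except with probability $\exp\{-K/(128D^{12})\}$. Since $\mathbb E\hat\sigma_j^2=v_j$, all $j\in\mathcal S$ have $\hat\sigma_j\le K\sqrt v$, except with probability $1/K$. Outside these two events, some announced scale satisfies
$$\kappa\sqrt{Dv}\le R\le2\kappa\sqrt{Dv}.$$

*Step 5: a value near $\mu$ is flagged.* Put $x=1+\log^2(100\omega)$. Since $\omega\le D^4$, we have $x+1\le D$ for large $D_0$. We claim that
$$\mu-\hat f_{PT}\le(x+1)R/D^2.\tag{15}$$
This is immediate if $\mu-\hat\mu_0<xR/D^2$.

Otherwise, note that (13) gives $\mu-\hat\mu_0\lesssim R$, so the grid in Algorithm 1 extends past $\mu$. It therefore contains a point $t$ with $x\le D^2(\mu-t)/R\le x+1$. Apply Lemma 2(iii) to the sources in $\mathcal S$, and Lemma 2(i) to the others. This gives
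$$\frac1K\sum_j\mathbb E\Psi_j(t,R)\ge\frac1{16\omega^2}\cdot\frac{(100\omega)^2}{50}-1>7.$$
By Step 2 this pair is flagged, which proves (15).

Finally, $(x+1)/\sqrt\omega$ is bounded over $\omega\ge1/2$. Hence
$$\mu-\hat f_{PT}\le2\kappa\,\frac{x+1}{\sqrt\omega}\sqrt{\frac{KV_m}{D^3}}\lesssim\sqrt{\frac{KV}{(n\wedge\log K)^3}}.$$
The total failure probability is at most
$$0.02+2K^3e^{-\sqrt K/2}+e^{-K/(128D^{12})}+1/K,$$
which is below $0.1$ for large $D_0$. ∎
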